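# Doomsday Equilibria on Directed Networks: A Decidability Dichotomy for Safety and Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doomsday equilibria are decidable in multi-player games with imperfect information because each player retaliates alone. In most protocols, however, players exchange messages and rely on one another. We study deterministic protocols in which the players talk between moves, synchronously and with unbounded bandwidth. An *architecture* fixes a set of directed multicast channels and a family of possible sets of honest players. All other players may behave arbitrarily.

For safety and reachability objectives, we determine the architectures on which the existence of a doomsday equilibrium is decidable. Once redundant honest sets are discarded, they are exactly those without a *ring*, a pattern that can be detected algorithmically. Rings also characterize decidability for Byzantine-tolerant synthesis from deterministic Büchi specifications, and for Nash equilibria with reachability objectives. In the decidable cases, finite-state protocols with boundedly many talk steps per move suffice. The criterion extends the information-fork criterion to Byzantine players, and it is independent of the solvability of Byzantine consensus. For doomsday equilibria with Büchi, co-Büchi or parity objectives, we prove the undecidability half only.

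## 1 Introduction

The synthesis of distributed systems is undecidable in general [17]. When all components are correct, the boundary is well understood. Synthesis is decidable when the components are ordered by what they know [17,13], and undecidable when the architecture has an *information fork* [9]. A similar picture holds when the specification leaves the channels free and their bandwidth is large enough [11]. Hierarchical information also gives decidable fragments of strategy logic [2].

In a security protocol, nobody knows which participants are correct. Chatterjee, Doyen, Filiot and Raskin [7] introduced *doomsday equilibria* for this setting. Everybody wins if the protocol is followed, and a coalition that makes an honest player lose makes everybody lose. They proved that the existence of such equilibria is decidable under arbitrary imperfect information, and they presented this as a first step towards decidable frameworks for protocol synthesis. Their players assume nothing about each other, and all communication has to be built into the arena.

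A protocol designer is usually given a network and a trust assumption, such as "this server is honest" or "at most one participant cheats". The messages are part of what has to be designed. The natural question is for which networks and trust assumptions this can be automated.

Only special cases seem to be known. Dimitrova and Finkbeiner [8] treat fully connected architectures with detectable faults. Bouyer and Thomasset [6] compute Nash equilibria on any communication graph when the state is public. Bollig et al. [5] consider two correct processes joined by an unreliable link, and show that synthesis is decidable exactly when consensus can be solved repeatedly in bounded time. For the single task of Byzantine consensus with a bounded number of faults, the adequate directed networks are known [19,12].

**Example 1.** Alice and Bob trade under the supervision of Carol. Carol is honest, and so is at least one of the other two. Each trader has a one-way channel to Carol. Inside each of the two possible honest pairs, information is hierarchical, since Carol can be told everything her partner knows. Nevertheless, doomsday equilibria are undecidable on this architecture. They become decidable, for safety and reachability, if we add a channel from Carol to Bob, although Alice still hears from nobody. □

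We answer the question for every directed network and every family of honest sets. Our contributions are as follows (see also Table 1).

1. *(The criterion.)* We define rings and show that their existence is decidable. An architecture has no ring exactly when the graphs that describe the players' uncertainty have no long paths, that is, have bounded tree-depth.
2. *(Architectures with a ring.)* If no honest set is redundant, the existence of a doomsday equilibrium is undecidable for all five classes of objectives of [7], however long the players may talk.
3. *(Architectures without a ring.)* The problem is decidable for safety and reachability objectives. More generally, synthesis is decidable when the guarantee owed to each honest set is given by a deterministic Büchi automaton. A number of talk steps that depends only on the architecture suffices.
4. *(Consequences.)* The same dichotomy holds for Nash equilibria with reachability objectives. With one honest set, we recover the condition of linearly ordered information. In contrast with [5], solvability of consensus is neither necessary nor sufficient for decidability.

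| objectives | safety | reachability | Büchi, co-Büchi, parity |
|---|---|---|---|
| no ring | decidable | decidable | open |
| ring | undecidable | undecidable | undecidable |

*Table 1. Existence of doomsday equilibria on a fixed architecture without redundant honest sets.*

Several of our tools are borrowed. Running many copies of each player is the covering argument of Fischer, Lynch and Merritt [10], and our models are a multicast version of graph fibrations [4]. The test on Turing machine configurations comes from [17]. Berwanger, Kaiser and Puchala [3] introduced the reduction of epistemic structures to their homomorphic cores. The two main new steps are that long paths force a ring (Lemma 1), and that the absence of long paths makes bounded talk as good as unbounded talk (Lemma 5).

## 2 Doomsday Equilibria for Games with Communication

**Game arena.** Let $N$ be a set of $n\ge 2$ players. An *arena* is a tuple $G=(S,s_{\sf init},\Sigma,\Delta,(O_i)_{i\in N})$. Here $S$ and $\Sigma$ are finite sets of states and actions, $\Delta:S\times\Sigma^N\to S$, and $O_i$ is a partition of $S$. In state $s$, Player $i$ observes the block $O_i(s)$. The turn-based arenas of [7] are a special case.

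A *play* is an infinite sequence of states that starts in $s_{\sf init}$ and follows $\Delta$. An *objective* is a set of plays. Safety, reachability, Büchi, co-Büchi and parity objectives have their usual meaning.

**Architectures.** An *architecture* is a triple $\mathcal A=(N,C,\mathcal H)$. The set $C$ of *channels* is finite. A channel $c$ has a sender ${\sf src}(c)$ and a nonempty set of receivers ${\sf rec}(c)\subseteq N\setminus\{{\sf src}(c)\}$. The family $\mathcal H$ consists of nonempty proper subsets of $N$, called *honest sets*.

**Protocols.** The game proceeds in stages $\ell=0,1,\dots$, each of which has three parts.

- Every player observes the current state.
- The players talk, in steps $1,2,\dots$. In each step the sender of each channel sends a natural number on it, and all receivers of that channel get this number.
- Every player chooses an action.

A *strategy* determines a player's messages and actions from the observations and messages she has received so far. It is defined on all such sequences. A *protocol* $\Lambda$ consists of one strategy for each player.

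As in [1], we allow infinitely many talk steps in a stage. This only strengthens the results. A protocol is *finite-state* if it uses a fixed finite number of steps per stage and finitely many messages, and its strategies are computed by finite automata.

For $H\subseteq N$, let ${\sf Out}_H(\Lambda)$ be the set of plays that can arise when the players of $H$ follow $\Lambda$ and the others choose their messages and actions arbitrarily. The set ${\sf Out}_N(\Lambda)$ contains a single play, the *outcome* of $\Lambda$.

**Specifications and doomsday equilibria.** A *specification* consists of an arena and a set of plays $W_H$ for each $H\in\mathcal H\cup\{N\}$. A protocol $\Lambda$ *solves* it if ${\sf Out}_H(\Lambda)\subseteq W_H$ for all these $H$. In a *Büchi specification*, each $W_H$ is given by a deterministic Büchi automaton.

Given objectives $(\varphi_i)_{i\in N}$, a *doomsday equilibrium* (DE) is a protocol that solves
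$$W_N=\bigcap_{i\in N}\varphi_i,\qquad W_H=\bigcap_{i\in H}\varphi_i\ \cup\ \bigcap_{j\in N}\overline{\varphi_j}\quad(H\in\mathcal H).$$
If $C=\emptyset$ and $\mathcal H$ consists of the singletons, this is the definition of [7]. For safety and reachability objectives it is a Büchi specification: the automaton remembers which targets have been reached and which safe sets have been left.

An honest set that is a union of smaller honest sets is redundant for DE, because its requirement follows from theirs. We call $\mathcal H$ *reduced* if it has no such member.

**Models and zigzags.** A *model* consists of pairwise disjoint sets $U_i$ of *copies* of the players $i\in N$. For each $u\in U_i$ and each channel $c$ with $i\in{\sf rec}(c)$, it specifies a copy $u\cdot c\in U_{{\sf src}(c)}$, which is the copy that $u$ hears on $c$.

A *name* of Player $i$ is a possibly empty sequence $\alpha=c_1\cdots c_k$ of channels with $i\in{\sf rec}(c_1)$ and ${\sf src}(c_j)\in{\sf rec}(c_{j+1})$. Thus $u\cdot\alpha$ is defined for all $u\in U_i$.

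For $H\in\mathcal H$, an *$H$-window* is a tuple $(u_i)_{i\in H}$ with $u_i\in U_i$ that satisfies the *window equations*
$$u_i\cdot c=u_j\cdot c\quad(i,j\in H\cap{\sf rec}(c)),\qquad u_i\cdot c=u_{{\sf src}(c)}\quad(i\in H\cap{\sf rec}(c),\ {\sf src}(c)\in H).$$
A product of models is a model, and its $H$-windows are the tuples that are $H$-windows in every coordinate.

A *zigzag* of length $m$ is a sequence of pairwise distinct copies $v_0,\dots,v_m$ in which any two consecutive copies lie in a common window. The architecture is *shallow* if there is an $L$ such that no model has a zigzag of length $L$.

**Example 2.** In Example 1, take copies $a_j$ of Alice and $b_k$ of Bob, and copies $u_{jk}$ of Carol that hear $a_j$ and $b_k$. Then $a_0,u_{00},b_0,u_{10},a_1,u_{11},b_1,\dots$ gives zigzags of every length.

Now add the channel from Carol to Bob. In any model, a copy of Bob lies in at most one window, and a copy of Carol lies in at most one window of each kind. Zigzags then have length at most 4. □

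**Rings.** Shallowness refers to all models, so we also give a finite criterion. The *slots* of $H$ are the elements of
$$\widehat H=H\cup\{c\in C\mid {\sf rec}(c)\cap H\ne\emptyset\}.$$
A window holds $u_i$ in slot $i$, and the common value of the $u_i\cdot c$ in slot $c$. We write ${\sf src}(c)\to c$, and $c\to i$ for $i\in{\sf rec}(c)$.

A *strip* is a sequence of triples $(H_j,K_j,A_j)$ indexed by an interval of integers, where $H_j\in\mathcal H$ and $K_j\subseteq\widehat H_j$. Think of $K_j$ as the slots of the $j$-th window that are kept constant, and of $A_j$ as the other slots that it shares with the next window. The following must hold whenever the indices exist; the last $A_j$ of a finite strip is ignored.

- **(S1)** $A_j\subseteq(\widehat H_j\setminus K_j)\cap(\widehat H_{j+1}\setminus K_{j+1})$. The set $A_j$ contains a player, and $A_j\cap A_{j+1}$ contains none.
- **(S2)** If $o'\to o$, $o\in K_j$ and $o'\in\widehat H_j$, then $o'\in K_j$.
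- **(S3)** If $o'\to o$, $a<b$, $o\in A_a\cap\dots\cap A_{b-1}$ and $o'\in\widehat H_a\cap\widehat H_b$, then $o'\in K_a\cap K_b$ or $o'\in A_a\cap\dots\cap A_{b-1}$.

A *ring* is a periodic strip indexed by $\mathbb Z$.

**Lemma 1.** *An architecture is shallow if and only if it has no ring. It is decidable whether a given architecture has a ring.*

The proof is in the Appendix. Our main result is the following.

**Theorem 1.** *Let $\mathcal A=(N,C,\mathcal H)$ be an architecture.*

1. *If $\mathcal A$ has no ring, it is decidable whether a Büchi specification has a solution. If there is a solution, a finite-state one can be computed, and its number of talk steps per stage is bounded in terms of $\mathcal A$ alone. In particular, the existence of a DE is decidable for safety and for reachability objectives.*
2. *If $\mathcal A$ has a ring, it is undecidable whether a Büchi specification has a solution. If moreover $\mathcal H$ is reduced, the existence of a DE is undecidable for each of the classes of safety, reachability, Büchi, co-Büchi and parity objectives. Both statements also hold when only finite-state protocols are allowed.*

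**Running a protocol in a model.** Both halves of the proof use the same construction. Assign to each copy of each Player $i$ a sequence in $O_i^\omega$. Let the copy run Player $i$'s strategy in $\Lambda$ on these observations, and deliver to $u$ on channel $c$ whatever $u\cdot c$ sends on $c$. The steps are well ordered, so this defines the messages and actions of all copies.

**Lemma 2.**

1. *Let $(u_i)_{i\in H}$ be a window. Let $\rho$ be a play in which each $i\in H$ makes the observations assigned to $u_i$ and takes the actions of $u_i$. Then $\rho\in{\sf Out}_H(\Lambda)$.*
2. *The behavior of $u$ up to stage $\ell$ depends only on the observations assigned up to stage $\ell$ to the copies $u\cdot\alpha$, as a function of $\alpha$. If these are the observations that the respective players make in the outcome of $\Lambda$, then up to stage $\ell$ the copy $u$ acts as her player does when everybody follows $\Lambda$.*

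*Proof.* For (1), let a sender outside $H$ send on each $c\in\widehat H$ what the copy in slot $c$ sends on $c$. By the window equations and induction on time, each $i\in H$ receives exactly what $u_i$ receives.

The first claim of (2) follows by induction on time, simultaneously for all $u\cdot\alpha$. For the second, compare with the model that has one copy of each player. □

## 3 Undecidability of DE for Architectures with a Ring

In this section we prove the second part of Theorem 1. By Lemma 1, there are zigzags of every length.

Let $M$ be a deterministic Turing machine started on an empty one-way infinite tape. Write its configurations as $\gamma_0,\gamma_1,\ldots\in\Gamma^\omega$, where $\gamma_0$ is not halting and a halting configuration is repeated forever. Then $\gamma_{m+1}=\delta(\gamma_m)$, where $\delta:\Gamma^\omega\to\Gamma^\omega$ computes letter $k$ from letters $k-1$, $k$ and $k+1$. No algorithm separates the machines that accept from those that reject.

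**The arena $G_M$.** A *test of $H$* is a triple $(H,p,p')$ with $H\in\mathcal H$ and distinct $p,p'\in H$. In stage 0, each player announces either ${\sf ok}$ or a test. The test $(H,p,p')$ is *entered* if the players of $H$ announce ${\sf ok}$ and all others announce this test.

Inside the test, a fixed player $d_H\notin H$ chooses a set of players in every stage. A player first chosen in stage $m+1$ is *started with index $m$*. Her actions from stage $m+2$ on form her *word* in $\Gamma^\omega$. Throughout the game, a player observes only whether she has been started.

The test *fails* if $p$ and $p'$ are started with indices $m$ and $m+1$ for some $m$, and their words $w$ and $w'$ satisfy one of the following:

- $m=0$ and $w\ne\gamma_0$;
- $w'\ne\delta(w)$;
- $w'$ contains the rejecting state.

Letter $k$ of $w'$ is played together with letter $k+1$ of $w$. So a finite arena detects a failure in finite time. Its states record the announcements and whether a failure has occurred.

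**Lemma 3.**

1. *If $M$ accepts, there is a finite-state protocol $\Lambda$ in which every player always announces ${\sf ok}$ and, for every $H$, no play in ${\sf Out}_H(\Lambda)$ fails a test of $H$.*
2. *If $M$ rejects and everybody announces ${\sf ok}$ in the outcome of $\Lambda$, then for some $H$, some play in ${\sf Out}_H(\Lambda)$ fails a test of $H$.*

*Proof.* (1) Every player ignores all messages, announces ${\sf ok}$, and plays $\gamma_m$ if she is started with index $m$. The sequence $(\gamma_m)$ is eventually constant and each $\gamma_m$ is eventually blank, so this protocol is finite-state.

(2) Let $\gamma_m$ be rejecting, and take a model with a zigzag $v_0,\dots,v_m$. Assign to $v_j$ the observations of a player started with index $j$. Assign to all other copies those of a player who is never started. Run $\Lambda$ in this model. By Lemma 2(2), every copy announces ${\sf ok}$. Let $w_j$ be the word of $v_j$.

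For $j<m$, take an $H$-window that contains $v_j$ and $v_{j+1}$. These are copies of distinct players $p$ and $p'$. Consider a play in which the players outside $H$ announce $(H,p,p')$, the player $d_H$ starts each player of $H$ when her copy in the window is started, and the players of $H$ act as their copies do. By Lemma 2(1), this play belongs to ${\sf Out}_H(\Lambda)$.

If none of these $m$ plays fails, then $w_0=\gamma_0$ and $w_{j+1}=\delta(w_j)$ for all $j<m$. Hence $w_m=\gamma_m$ contains the rejecting state, and the last play fails after all. □

*Proof of Theorem 1(2).* Let $W_N$ say that everybody announces ${\sf ok}$, and let $W_H$ say that no test of $H$ fails. By Lemma 3, this Büchi specification has a finite-state solution if $M$ accepts, and no solution if $M$ rejects.

Now let $\mathcal H$ be reduced. Each $H\in\mathcal H$ then has a member $e_H$ who belongs to no honest set properly contained in $H$. Let everybody win if all announce ${\sf ok}$. Let everybody lose if this is not the case and no test is entered. In a test of $H$, use one of the following rules.

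- *Reachability.* If the test fails, everybody except $e_H$ reaches her target. Otherwise nobody does.
- *Safety.* The players outside $H$ lose at once, and $e_H$ loses if the test fails. All other players win.

Under either rule, all players win only if all announce ${\sf ok}$. In a failed test of $H$, the player $e_H$ loses and another member of $H$ wins. So by Lemma 3(2) there is no DE if $M$ rejects.

If $M$ accepts, suppose that the players of $H'\in\mathcal H$ follow the protocol of Lemma 3(1). If no test is entered, then all win or all lose. If a test of $H$ is entered, then $H'\subseteq H$. Either $H'=H$ and the test does not fail, or $e_H\notin H'$. In both cases all members of $H'$ win or everybody loses. So the protocol is a finite-state DE.

Finally, the status of each player changes at most once and is recorded in the state. The same objectives are therefore also Büchi, co-Büchi and parity objectives. □

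## 4 Decidability of DE for Architectures without a Ring

In this section we prove the first part of Theorem 1. By Lemma 1, $\mathcal A$ is shallow. We first replace the talk by a finite system of signals, and then solve the game with signals.

**Cores.** Two elements of a relational structure are *adjacent* if they occur in a common tuple. A *retraction* is a homomorphism onto a substructure that is the identity on that substructure. A *core* of a finite structure is a smallest image of a retraction. The next lemma is due to Nešetřil and Ossona de Mendez [15] for graphs, and we recall the argument.

**Lemma 4.** *Fix a finite relational signature and a number $L$. The finite structures with no simple path of length $L$ have cores of bounded size.*

*Proof.* A depth-first forest of such a structure has height at most $L$, and every tuple lies on one branch. Call two sibling subtrees, or two trees of the forest, *alike* if they are isomorphic, together with all tuples that meet them, by a map that fixes their ancestors. Mapping one onto the other is then a retraction.

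Remove alike subtrees in this way from the leaves upwards. If the remaining subtrees of height at most $h$ have bounded size, they fall into boundedly many classes. So those of height $h+1$ have bounded size too, and in the end so does the forest. □

**Gathering information.** Suppose that each Player $i$ has an *input* from a finite set that contains a distinguished value $0$. An *$R$-tree* of Player $i$ is a map $t$ defined on her names of length at most $R$. The value $t(\varepsilon)$ is an input of $i$, and $t(c_1\cdots c_k)$ is an input of ${\sf src}(c_k)$.

The players build $R$-trees in $R$ steps, as in [16]. Player $i$ sets $t_i(\varepsilon)$ to her input. In step $k+1$, she sends on all her channels the values of $t_i$ on the names of length $k$. She sets $t_i(c\alpha)$ to the value reported for $\alpha$ on channel $c$, and reads a malformed message as all zeros.

If the players of $H$ do this, their trees form an *$R$-window*. This means that for all $i,j\in H\cap{\sf rec}(c)$ and $|\alpha|<R$,
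$$t_i(c\alpha)=t_j(c\alpha),\qquad\text{and}\qquad t_i(c\alpha)=t_{{\sf src}(c)}(\alpha)\ \text{ if }{\sf src}(c)\in H.$$

The $R$-trees do not form a model, since each hop loses one level. Let $\mathcal U_R$ be the model freely generated by all $R$-trees, subject to the window equations for every $R$-window. Its elements are classes of formal terms $t\cdot\alpha$, with $\alpha$ of any length. All operations are unary. Hence two terms are equal exactly when they are linked by a sequence of *elementary steps*, each of which is a defining equation with the same name appended to both sides.

Such a sequence may pass through names much longer than $R$, about which the trees say nothing. So it could identify two trees with different inputs. We show that this does not happen when $R$ is large.

We use Simon's theorem [18]. For every morphism from the nonempty words over a finite alphabet to a finite semigroup, there is an $h$ such that every word has a factorization tree of height at most $h$. In this tree the leaves are letters, and each inner node either has two children or has children that all map to the same idempotent.

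**Lemma 5.** *If $\mathcal A$ is shallow, there is an $R$, depending only on $\mathcal A$, with the following property. Let $t,t'$ be $R$-trees with $t\cdot\alpha=t'$ in $\mathcal U_R$.*

1. *If $\alpha=\varepsilon$, then $t(\varepsilon)=t'(\varepsilon)$.*
2. *If $t$ is identically $0$, then $t'(\varepsilon)=0$.*

*Proof.* A *letter* is a triple $(i,H,j)$ with $H\in\mathcal H$ and distinct $i,j\in H$, called its entry and its exit. A *route* is a nonempty word in which the exit of each letter is the entry of the next.

For a route $w$, let $\mathcal F_w$ be the model freely generated by one window for each letter, where the exit copy of each window is the entry copy of the next. Let $x$ be the first entry copy and $y$ the last exit copy. The *type* $T_w$ consists of the players of $x$ and $y$, together with all equations between terms of the forms $x\cdot\alpha$ and $y\cdot\beta$ that hold in $\mathcal F_w$. This includes equations whose two sides both start with $x$, or both with $y$.

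*There are finitely many types.* Let $D_w$ be the finite structure formed by the images of the generators in $\mathcal F_w$. It has one tuple for each letter, labeled by its honest set, and marks for the players and for $x$ and $y$. A simple path in $D_w$ is a zigzag. By Lemma 4, the structures $D_w$ have finitely many cores up to isomorphism.

A homomorphism $D_w\to D_{w'}$ sends the generators to copies that satisfy the defining equations of $\mathcal F_w$. It therefore extends to a homomorphism $\mathcal F_w\to\mathcal F_{w'}$ that preserves $x$ and $y$, and so $T_w\subseteq T_{w'}$. Hence the core of $D_w$ determines $T_w$.

*Types compose.* In $\mathcal F_{ww'}$, the two halves share a single generator. Cut a sequence of elementary steps at the terms that start with this generator. This shows that $T_{ww'}$ consists of the equations that follow by transitivity from $T_w$ and $T_{w'}$, once the second end of $w$ is identified with the first end of $w'$. After adding a zero for the words that are not routes, the map $w\mapsto T_w$ is a morphism to a finite semigroup.

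*Long chains satisfy the equations of their type.* An *$R$-chain* along $w$ is a sequence of $R$-windows, one for each letter and with that letter's honest set, in which each exit tree is the next entry tree. Let $t_x$ and $t_y$ be its first entry tree and its last exit tree. The chain *satisfies* the equation $x\cdot\alpha=y\cdot\beta$ if $t_x(\alpha)$ and $t_y(\beta)$ are defined and equal, and similarly for the other forms of equation. We claim:

> For each equation $e$ and each $h$, the following holds for all large $R$. If $e\in T_w$ and $w$ has a factorization tree of height at most $h$, then every $R$-chain along $w$ satisfies $e$.

We use induction on $h$, simultaneously for all $e$.

If $w$ is a letter, fix a derivation of $e$ by elementary steps. As soon as $R$ exceeds the lengths of the names in it, each step is valid in an $R$-window. There are finitely many letters, so one bound serves for all.

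Suppose that $w=w'w''$, where both factors have trees of height less than $h$. For each of the finitely many pairs of types whose product contains $e$, fix a derivation of $e$ by transitivity. These derivations use finitely many equations, and we apply the induction hypothesis to them.

Suppose finally that $w=w_1\cdots w_k$, where all factors have trees of height less than $h$ and the same idempotent type $T=T_w$. Let $t_0,\dots,t_k$ be the trees at the boundaries of the factors. If $e$ mentions only $x$ or only $y$, apply the induction hypothesis to $w_1$ or to $w_k$.

Otherwise $e$ has the form $x\cdot\alpha=y\cdot\beta$. It belongs to the type of each $w_j$ and of each $w_jw_{j+1}$. By the induction hypothesis and the previous case, for all $R$ above a bound that does not depend on $k$,
$$t_j(\alpha)=t_{j+1}(\beta)\quad(0\le j<k),\qquad t_j(\alpha)=t_{j+2}(\beta)\quad(0\le j<k-1).$$
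Therefore $t_0(\alpha)=t_1(\beta)=t_2(\beta)=\dots=t_k(\beta)$. This proves the claim. By Simon's theorem, a single $h$ serves for all routes.

*Choice of $R$.* For each type $T$ that contains an equation of the form $x\cdot\alpha=y$, choose one such equation $x\cdot\alpha_T=y$. Take $R$ large enough for these finitely many equations and for the equation $x=y$.

Now let $t\cdot\alpha=t'$ in $\mathcal U_R$. If this takes no elementary step, there is nothing to prove. Otherwise the $R$-windows used in the successive steps form an $R$-chain from $t$ to $t'$ along some route $w$. The same steps show that $x\cdot\alpha=y$ belongs to $T_w$. If $\alpha=\varepsilon$, we get $t(\varepsilon)=t'(\varepsilon)$. In all cases we get $t'(\varepsilon)=t(\alpha_{T_w})$, which proves (2). □

**Signals.** Fix such an $R$. Let $V_i$ be the finite set of classes in $\mathcal U_R$ of the $R$-trees of Player $i$, and let $z_i\in V_i$ be the class of the zero tree. We turn these sets into a finite model $\mathcal V$. We define $v\cdot c$ as in $\mathcal U_R$ if that element lies in $V_{{\sf src}(c)}$, and as $z_{{\sf src}(c)}$ otherwise. The elements of $\mathcal V$ are called *signals*. They have three properties.

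- **(V1)** The classes of the trees of an $R$-window form a window of $\mathcal V$.
- **(V2)** All trees in a class $v$ have the same value at $\varepsilon$. We call it the *input* of $v$.
- **(V3)** Every signal $z_i\cdot\alpha$ of $\mathcal V$ has input $0$.

Property (V1) holds by construction, and (V2) is Lemma 5(1). For (V3), follow $\alpha$ from $z_i$ and consider the last time that the default value is used. From then on the operations are those of $\mathcal U_R$. So the signal equals some $z_j\cdot\beta$ in $\mathcal U_R$, and Lemma 5(2) applies.

For a given $R$, the model $\mathcal V$ can be computed by congruence closure, and (V2) and (V3) can be checked. A suitable $R$ can therefore be found by search.

**The game with signals.** Fix a specification, and let the inputs of Player $i$ be $O_i\cup\{0\}$. The value $0$ will stand for "the observation expected when everybody is honest". This device lets us treat $W_N$ without adding $N$ to $\mathcal H$, which could create a ring.

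A *signal profile* $f$ consists of maps $f_i:V_i^+\to\Sigma$. Its *main play* $s^*_0s^*_1\dots$ is obtained when each Player $i$ plays $f_i(z_i^{\ell+1})$ in stage $\ell$.

For $H\in\mathcal H$, a play $s_0s_1\dots$ is an *$H$-play of $f$* if there are $H$-windows $(v_{\ell,i})_{i\in H}$ of $\mathcal V$, one for each stage $\ell$, such that for all $\ell$ and all $i\in H$:

- the input of $v_{\ell,i}$ is $0$ if $O_i(s_\ell)=O_i(s^*_\ell)$, and is $O_i(s_\ell)$ otherwise;
- Player $i$ plays $f_i(v_{0,i}\cdots v_{\ell,i})$ in stage $\ell$.

The profile is *correct* if its main play is in $W_N$ and, for each $H\in\mathcal H$, all its $H$-plays are in $W_H$.

**Lemma 6.** *The specification has a solution if and only if there is a correct signal profile. A correct finite-state profile yields a finite-state solution with $R$ talk steps per stage.*

*Proof.* Let $f$ be correct. In stage $\ell$, each player computes $s_\ell^*$, encodes her observation as above, builds her $R$-tree, and feeds its class to $f_i$. If everybody is honest then, by induction on $\ell$, all trees are zero and the main play is produced. If the players of $H$ are honest, the play is an $H$-play of $f$ by (V1) and (V2). When $f$ is finite-state, its main play is ultimately periodic, so the protocol is finite-state too.

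Conversely, let $\Lambda$ be a solution with outcome $s_0^*s_1^*\dots$, and run $\Lambda$ in the product model $\mathcal V^\omega$. In stage $\ell$, the copy $(v_0,v_1,\dots)$ of Player $i$ is assigned the observation $O_i(s^*_\ell)$ if $v_\ell$ has input $0$, and the input of $v_\ell$ otherwise. By Lemma 2(2), its action in stage $\ell$ depends only on $v_0\cdots v_\ell$. Let $f_i(v_0\cdots v_\ell)$ be this action.

By (V3) and Lemma 2(2), the main play of $f$ is the outcome of $\Lambda$. By Lemma 2(1), every $H$-play of $f$ is in ${\sf Out}_H(\Lambda)$. So $f$ is correct. □

**Lemma 7.** *For Büchi specifications on a shallow architecture, the existence of a correct signal profile is decidable. If one exists, a finite-state one can be computed.*

*Proof.* We combine the cores of [3] with the breakpoint construction of [14].

A *position* is a finite structure in which each element belongs to a player. Its tuples have the form $(u_i)_{i\in H}$ and carry labels $(H,s,q,b)$. Here $H\in\mathcal H\cup\{N\}$, $s\in S$, $q$ is a state of the automaton for $W_H$, and the bit $b$ is $1$ if a visit to an accepting state is still owed. Exactly one tuple has $H=N$, and we write $s^*$ for its arena state. A position is *accepting* if all its bits are $0$.

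The initial position has one element for each player. For each $H\in\mathcal H\cup\{N\}$ it has one tuple, labeled with $s_{\sf init}$, the automaton state reached on reading $s_{\sf init}$, and the bit $1$.

A successor of a position $P$ is obtained as follows.

1. If $P$ is accepting, reset all bits to $1$.
2. Take as new elements all pairs $(u,v)$, where $u$ is an element of some Player $i$ and $v\in V_i$. Choose an action $a(u,v)$ for each pair.
3. For each tuple $(u_i)_{i\in H}$ with label $(H,s,q,b)$ and $H\ne N$, consider every $H$-window $(v_i)$ of $\mathcal V$ whose inputs encode the observations $O_i(s)$ relative to $s^*$. For $H=N$, consider only $(v_i)=(z_i)$.
4. For each such pair of tuples and each choice of actions outside $H$, create the tuple $((u_i,v_i))_{i\in H}$ with label $(H,s',q',b')$. The state $s'$ results from $s$ when each $i\in H$ plays $a(u_i,v_i)$, and $q'$ is the successor of $q$ on $s'$. The bit $b'$ is $0$ if $q'$ is accepting, and is $b$ otherwise.
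5. Retract the resulting structure onto a core.

Consider a position reached in $\ell$ steps. Its elements are copies in the model $\mathcal V^\ell$, and its tuples with $H\ne N$ are windows of that model. So a simple path that avoids the $n$ elements of the $N$-tuple is a zigzag. Since $\mathcal A$ is shallow, all simple paths have bounded length. By Lemma 4, only finitely many positions are reachable up to isomorphism, and we can compute their graph.

It remains to show that a correct profile exists if and only if some accepting position is reachable and lies on a cycle.

Suppose there is such a position, and fix a path that leads to it and then repeats the cycle. Each player stores the current place on this path and one of her elements $u$ in the current position. On signal $v$, she plays $a(u,v)$ and moves to the image of $(u,v)$ in the next position. This profile is finite-state.

Retractions preserve labeled tuples. So along the main play, and along each $H$-play, the elements stored by the players concerned always form a tuple with the current arena state and automaton state, and its bit evolves by the rules above. Between two accepting positions this bit is set to $1$ and returns to $0$. The automaton therefore accepts, and the profile is correct.

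Conversely, let $f$ be correct. The elements of a position are sequences of signals, so we can always choose the actions in step 2 according to $f$. This gives positions $P_0,P_1,\dots$. As a core is a substructure, every tuple of $P_{\ell+1}$ is created from a tuple of $P_\ell$.

Suppose that no position is accepting from $P_{\ell_0}$ on. Then each later position has a tuple with bit $1$, and its ancestors back to $P_{\ell_0}$ have bit $1$ as well. By König's lemma, there is an infinite line of descent whose bits are eventually all $1$. It describes the main play or an $H$-play of $f$, and the corresponding automaton rejects this play. This contradicts correctness. So accepting positions occur infinitely often, and one of them lies on a cycle. □

Lemmas 6 and 7 prove Theorem 1(1).

## 5 Consequences

**Information forks.** With a single honest set, the remaining players form an ordinary environment. The criterion then becomes the familiar one (compare [9,11]).

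**Corollary 1.** *If $\mathcal H=\{H\}$, there is no ring if and only if, of any two players in $H$, one reaches the other by a $\to$-path inside $\widehat H$.*

*Proof.* Suppose that neither of $i$ and $i'$ reaches the other. Let $X$ and $X'$ be the sets of slots that reach $i$ and $i'$ respectively, including these players themselves. Set $K_j=X\cap X'$, and let $A_j$ alternate between $X\setminus X'$ and $X'\setminus X$. This is a ring.

Conversely, suppose that all players of $H$ are comparable and that there is a ring. By (S2) and (S3), each set $A_j\cup(K_j\cap K_{j+1})$ is closed under predecessors in $\widehat H$. Among the players in $\bigcup_jA_j$, choose one, say $p\in A_j$, that reaches all the others. Since $A_{j+1}$ contains a player, $p\in A_{j+1}\cup K_{j+1}$. This contradicts (S1). □

**Consensus.** Say that an architecture has *one fault* if $\mathcal H=\{N\setminus\{i\}\mid i\in N\}$.

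**Corollary 2.** *There is an architecture with one fault on which Byzantine consensus is solvable and DE are undecidable. There is another on which consensus is impossible and DE are decidable for safety and reachability objectives.*

*Proof.* All channels in this proof have a single receiver.

For the first architecture, take four fully connected players, and two more players who hear these four and send nothing. The four reach consensus [16], and the other two adopt the majority of the reported decisions. The two listeners do not reach each other, so Corollary 1 gives a ring on any honest set that contains both.

For the second, let $N=\{0,1,2,3,4\}$. Put a channel from every player to every other player, except from $2$ to $3$ and $4$, and from $4$ to $1$ and $2$. After deleting Player $0$, each of the sets $\{1,2\}$ and $\{3,4\}$ has only one in-neighbor in the other. Consensus with one fault requires one of them to have at least two [19], so it is impossible.

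Suppose there is a ring. Every honest set is strongly connected, so by (S1) and (S2) no $K_j$ contains a player. By (S2) and (S3), the set $P_j=A_j\cap N$ is then closed under in-neighbors inside $H_j\cap H_{j+1}$.

The only sets of three players that are not strongly connected are $\{1,2,4\}$ and $\{2,3,4\}$. Their only nonempty proper closed subsets are $\{1,2\}$ and $\{3,4\}$ respectively. So each $P_j$ is one of these two pairs or has at least three elements.

The sets $P_{j-1}$ and $P_j$ are disjoint subsets of the four-element set $H_j$. This forces $H_j=\{1,2,3,4\}$ for all $j$. But then $H_j\cap H_{j+1}$ is strongly connected and $P_j=H_j$, which contradicts (S1). □

**Nash equilibria.** A protocol is a *Nash equilibrium* if no player who loses in its outcome can win by changing her own strategy.

**Corollary 3.** *Fix a network with $n\ge3$ players. The existence of a Nash equilibrium for reachability objectives is decidable if and only if the corresponding architecture with one fault has no ring.*

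*Proof.* Every play in ${\sf Out}_{N\setminus\{i\}}(\Lambda)$ is produced by some strategy of Player $i$. So the equilibria with a given set $X$ of losers are the solutions of a Büchi specification. In it, $W_N$ says that exactly the players of $X$ lose, $W_{N\setminus\{i\}}=\overline{\varphi_i}$ for $i\in X$, and the other requirements are trivial. If there is no ring, we apply Theorem 1(1) to each $X$.

If there is a ring, we use the arena $G_M$, in which each player now also chooses a hidden bit in stage 0. Let $D$ be the set of players who do not announce ${\sf ok}$. For each $D\ne\emptyset$, fix two distinct players, chosen outside $D$ if $|D|=1$. The first wins if their two bits agree, and the second wins otherwise. In addition, $d_H$ wins if a test of $H$ fails. Nobody wins in any other way.

An outcome with $D\neq\emptyset$ cannot come from an equilibrium, because the loser among the two fixed players can flip her bit. If $D=\emptyset$, everybody loses, and a single deviator can win only by making a test fail. By Lemma 3, there is an equilibrium if $M$ accepts and none if $M$ rejects. □

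## 6 Conclusion

For deterministic synchronous protocols with unbounded bandwidth, the absence of a ring characterizes the networks and irredundant trust assumptions for which doomsday equilibria with safety or reachability objectives are decidable. The setting of [7] has no ring for the simplest possible reason: its honest sets are singletons, so no window contains two copies.

Two questions remain open. The first is whether DE with Büchi, co-Büchi or parity objectives are decidable on every architecture without a ring. Lemmas 5 and 6 hold for arbitrary specifications, so only Lemma 7 would have to be extended. The second is the exact complexity for each architecture, which we have not tried to determine.

## Appendix: Proof of Lemma 1

**Rings and long strips.** Finite strips are words over a finite alphabet of triples. A finite automaton can guess and check a violation of (S1), (S2) or (S3). So the finite strips form an effectively regular language, which is closed under taking factors.

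If this language is infinite, pumping gives a nonempty word all of whose powers are strips. Repeating it in both directions gives a ring. The converse is clear. Thus there is a ring if and only if there are strips of every length, and this is decidable.

**A ring gives long zigzags.** Consider the pairs $(o,j)$ with $o\in\widehat H_j$. For each player or channel $o$, create one *constant class*, which contains all $(o,j)$ with $o\in K_j$ and may be empty. Group the other pairs into classes by identifying $(o,j)$ with $(o,j+1)$ whenever $o\in A_j$.

By (S2) and (S3), the following holds. If $(o,a)$ and $(o,b)$ are in the same class, $o'\to o$ and $o'\in\widehat H_a\cap\widehat H_b$, then $(o',a)$ and $(o',b)$ are in the same class.

For $o'\to o$, we can therefore define the *$o'$-predecessor* of a class of $o$. It is the class of $(o',j)$ for any member $(o,j)$ with $o'\in\widehat H_j$. If there is no such member, it is the constant class of $o'$.

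Let the copies of Player $i$ be the classes of $i$. Let $u\cdot c$ be the ${\sf src}(c)$-predecessor of the $c$-predecessor of $u$. In this model, the classes of the pairs $(i,j)$ with $i\in H_j$ form an $H_j$-window.

Choose a player $p_j\in A_j$ for each $j$, and let $v_j$ be the class of $(p_j,j)$. By (S1), this class is exactly $\{(p_j,j),(p_j,j+1)\}$. So the $v_j$ are pairwise distinct, and $v_{j-1}$ and $v_j$ lie in the $j$-th window. This gives zigzags of every length.

**Long zigzags give long strips.** Fix $\lambda\ge1$. Take a zigzag $v_0,\dots,v_m$, where $m$ is large and will be specified below. For $1\le j\le m$, let $Q_j$ be a window that contains $v_{j-1}$ and $v_j$. We shall declare constant the copies that occur in many of these windows, and take a shortest path through the others. The difficulty is to choose the threshold so that (S2) holds.

Let $\nu=n+|C|$. The *degree* of a copy is the number of indices $j$ such that $Q_j$ holds it in some slot. The degrees sum to at most $\nu m$. Define
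$$\theta_1=1,\qquad \beta_k=(\nu\theta_k+1)^\lambda,\qquad \theta_{k+1}=2^{k+1}\,\nu\,\beta_k\,(2+\nu\theta_k).$$

Two indices are *$k$-adjacent* if their windows hold, in the same player slot, the same copy of degree at most $\theta_k$. Let $B_k^r(j)$ be the ball of radius $r$ around $j$ for this adjacency. For $r\le\lambda$, it has at most $\beta_k$ elements.

*Step 1: choosing a center.* Call $j$ *$k$-bad* if there is a copy $v$ of degree greater than $\theta_{k+1}$ such that either $v\in\{v_{j-1},v_j\}$, or $Q_j$ holds a copy $v\cdot c$ of degree at most $\theta_k$.

There are at most $\nu m/\theta_{k+1}$ such copies $v$, and each makes at most $2+\nu\theta_k$ indices bad. So the number of indices $j$ for which $B_k^\lambda(j)$ contains a $k$-bad index is at most $m/2^{k+1}$. These bounds sum to $m/2$ over $k\ge1$. We can thus fix an index $j^*$ such that, for every $k$, the ball $B^\lambda_k(j^*)$ contains no $k$-bad index. Write $B_k^r$ for $B_k^r(j^*)$.

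*Step 2: choosing a threshold.* We prove the following by induction on $r\le\lambda$.

> For every function $g$ with $g(k)>k$ for all $k$, there is a bound $\kappa$, independent of the zigzag, such that for some $k\le\kappa$ no window indexed by $B^r_k$ holds a copy with degree in $(\theta_k,\theta_{g(k)}]$.

For $r=0$, the window $Q_{j^*}$ holds at most $\nu$ copies. The $\nu+1$ intervals given by $k=1,g(1),\dots,g^\nu(1)$ are disjoint, so one of them contains none of their degrees.

To pass from $r$ to $r+1$, apply the hypothesis to $g'(k)=g^{\nu\beta_k+1}(k)$, where exponents denote iteration, and let $k$ be the resulting value. For $k\le k'\le g'(k)$, an index in $B_k^r$ has the same $k'$-neighbors as $k$-neighbors. Hence $B^{r+1}_{k'}=B^{r+1}_k$.

The windows of this ball hold at most $\nu\beta_k$ copies. So one of the disjoint intervals $(\theta_{k'},\theta_{g(k')}]$, for $k'=k,g(k),\dots,g^{\nu\beta_k}(k)$, contains none of their degrees. This $k'$ is bounded independently of the zigzag, which completes the induction.

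Apply the statement with $r=\lambda$ and $g(k)=k+1$, and take $m>\beta_\kappa$. For the resulting $k$, call a copy *light* if its degree is at most $\theta_k$, and *heavy* otherwise. In the windows indexed by $B_k^\lambda$, every heavy copy has degree greater than $\theta_{k+1}$. By Step 1, each $j\in B^\lambda_k$ therefore has two properties:

- (a) $v_{j-1}$ and $v_j$ are light;
- (b) if $Q_j$ holds a heavy copy in a player slot $i$, then it holds heavy copies in all slots $c\to i$.

*Step 3: the strip.* By (a), each $j\in B_k^\lambda$ is $k$-adjacent to $j-1$ and $j+1$, when these exist. Since $m>\beta_k$, the ball does not contain all indices. So some index is at distance exactly $\lambda$ from $j^*$. Take a shortest path to it, and let $Q'_0,\dots,Q'_\lambda$ be its windows, with honest sets $H_0,\dots,H_\lambda$. Two of these windows share a light copy in a player slot if and only if they are consecutive.

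Let $K_a$ be the set of slots in which $Q'_a$ holds a heavy copy. Let $A_a$ be the set of slots in which $Q'_a$ and $Q'_{a+1}$ hold the same light copy. Then (S1) holds by the previous paragraph. Condition (S2) follows from (b) when $o$ is a player. When $o$ is a channel, it holds because the slots $o$ and ${\sf src}(o)$ hold the same copy.

For (S3), the windows $Q'_a$ and $Q'_b$ hold the same light copy in slot $o$, and hence the same copy in slot $o'$. If $o$ is a player, then $b=a+1$. In that case $o'\in K_a\cap K_b$ or $o'\in A_a$, according to whether the copy in slot $o'$ is heavy or light. If $o$ is a channel, then the player slot $o'$ holds the same light copy as slot $o$. So again $b=a+1$, and $o'\in A_a$.

We have obtained a strip with $\lambda+1$ entries. As $\lambda$ was arbitrary, there is a ring. □
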